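# Unsplittable Routing in Undirected Planar Networks with Polylogarithmic Additive Error, and Network Design using Bin-Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the aggregated *Bin-Packing* formulation of the *Capacitated Network Design* (CND) problem can be rounded. We prove that every fractional multicommodity flow in an undirected planar graph on $n$ nodes can be made unsplittable, in deterministic polynomial time, while each edge load grows by $O(\log^6 n)$ times the largest demand. It follows that, on undirected planar networks with $\sigma$ distinct demand values, every fractional solution of the formulation can be rounded with $O(\sigma\log^6 n)$ extra modules per link. Without planarity, or without a bound on $\sigma$, some link may need $n^{\Omega(1)}$ extra modules.

*Keywords:* Capacitated Network Design, Bin-Packing, Unsplittable Flow, Planar Graphs, Discrepancy.

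## 1 Introduction

Capacity in an optical network is bought in identical modules. A traffic demand follows a single path, and on every link of that path it must fit entirely in one module. The CND problem asks for a routing and a number of modules per link of least total cost.

In precise terms, let $G=(V,E)$ be a simple undirected graph with $n\ge2$ nodes. A commodity $k\in K$ has two ends $o_k,d_k$ and a demand $0<D^k\le C$. Any number of modules of capacity $C$ and cost $c_e$ may be installed on an edge $e$. If a routing sends the set $S_e\subseteq K$ through $e$, then $e$ needs $BP(S_e)$ modules, where $BP$ denotes the Bin-Packing optimum. We write $D_{\max}$ for the largest demand.

Benhamiche, Mahjoub, Perrot and Uchoa [6,7] studied the bidirected version. They replaced the individual modules of a link by a polyhedron $Q$ associated with $BP$, and found in [6] that few of its inequalities were needed on their test networks. This leads to the question of what $Q$ can achieve at best. If every link is described exactly, how many modules are still missing from a fractional solution?

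The difficulty is to bring the commodities onto single paths, and it is present even when capacities simply add up. An additive error $O(D_{\max})$ per edge is known for a single source [9], for rings [19] and for outerplanar graphs [2,4]. It is also known for series-parallel graphs, for instances that remain planar when the demand pairs are added as edges [3], and for a further family of instances [17]. For arbitrary terminals in a planar graph, the best bounds we know of are those valid in all graphs. Randomized rounding [18] adds $O(\sqrt{uD_{\max}\log n}+D_{\max}\log n)$ to a load $u$, and iterated rounding [12] adds $D_{\max}$ times the length of a longest path used. Both errors can be polynomial in $n$, even for unit demands.

We obtain the error $O(\log^6 n)D_{\max}$ for all undirected planar instances, whatever the loads and the terminals. As in [4,17], we *pin* commodities, that is, we prescribe some of their intermediate nodes. Our contribution consists of two facts. First, traffic with one end on a common face can be altered almost for free if its sums over certain boxes are nearly preserved. Second, a planar graph can be cut along the flow paths themselves so that each path needs only a constant number of pins.

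Section 2 gives the formulation and states the results. Sections 3 and 4 prove the two facts above. Section 5 combines them and returns to Bin-Packing, and Section 6 contains the lower bounds.

## 2 Aggregated formulation and main results

The polyhedron of [6] is
$$Q=\mathrm{conv}\{(x,y)\in\{0,1\}^K\times\mathbb Z_+ : y\ge BP(\{k:x^k=1\})\}.$$
In the undirected setting, the relaxation of the aggregated formulation minimizes $\sum_e c_ey_e$ subject to
$$(x^k_{ij})\text{ is a nonnegative unit flow from }o_k\text{ to }d_k,\qquad\forall k\in K,\tag{1}$$
$$\big((x^k_e)_{k\in K},\,y_e\big)\in Q,\quad\text{where }x^k_e=x^k_{ij}+x^k_{ji},\qquad\forall e=ij\in E.\tag{2}$$

A *fractional routing* gives each commodity $k$ a probability distribution $\lambda_k$ on the $o_k$–$d_k$ paths. Its *load* on $e$ is $u(e)=\sum_kD^k\sum_{P\ni e}\lambda_k(P)$. It is *unsplittable* if each commodity uses one path. All input data are rational.

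**Theorem 2.1** *Given a fractional routing with loads $u$ in an undirected planar graph on $n$ nodes, one can compute in deterministic polynomial time an unsplittable routing whose load on every edge $e$ is at most $u(e)+O(\log^6 n)D_{\max}$.*

**Theorem 2.2** *Let $G$ be planar and let $(x,y)$ satisfy (1)–(2).*

*(i) If the demands take $\sigma$ distinct values, there is an unsplittable routing with $BP(S_e)\le y_e+O(\sigma\log^6 n)$ for all $e$.*

*(ii) For arbitrary demands and $0<\varepsilon\le1$, there is an unsplittable routing in which each $S_e$ fits in $y_e+O(\varepsilon^{-1}(\log^6n+\log\varepsilon^{-1}))$ modules of capacity $(1+\varepsilon)C$.*

*Both routings can be computed from $x$ in polynomial time.*

In case (i), the optimum of CND therefore exceeds the bound of the relaxation by $O(\sigma\log^6n)\sum_ec_e$, however many commodities there are. Neither hypothesis of (i) can be dropped from the per-link guarantee.

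**Theorem 2.3** *There are infinite families of instances, each instance having a solution $(x,y)$ of (1)–(2), in which every unsplittable routing has an edge with $BP(S_e)\ge y_e+\Omega(n^\alpha)$, where*

*(i) all demands equal $C$ and $\alpha=1/40$, in a first family;*

*(ii) the graph is planar and $\alpha=1/12$, in a second family.*

## 3 Metric inequalities and pinning

Until Theorem 2.1 is proved, we scale the demands so that $D^k\le1$.

A *rooted graph* is a connected loopless graph of maximum degree at most 3, drawn on the sphere, with one face declared *outer*. The other faces are *inner*, and the nodes of the outer face are *outer nodes*. A path or a commodity is *grounded* if at least one of its ends is an outer node. The two ends may coincide.

### 3.1 Stability of grounded traffic

Let $J$ be a rooted graph. List its outer nodes as $B=(a_1,\dots,a_q)$, in order of first appearance on the boundary walk of the outer face. List $V(J)$ in depth-first preorder of a spanning tree $T$ rooted at $a_1$. A *box* is the product of an interval of $B$ and an interval of $V(J)$.

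**Proposition 3.1** *Let $M,M'$ be nonnegative demand matrices indexed by $B\times V(J)$, whose sums over every box differ by at most $\Lambda$. If $M$ has a fractional routing with loads $u$, then $M'$ has one with loads at most $u+7\Lambda$.*

**Proof.** By linear programming duality [16], $M$ can be routed within capacities $u$ if and only if
$$\sum_{a,b}M(a,b)\,\mathrm{dist}(a,b)\le\sum_eu(e)\ell(e)$$
for all lengths $\ell\ge0$, where dist is the distance under $\ell$. Fix $\ell$, let $\ell(J)$ be the total length, and put $Z=M'-M$. It suffices to show that $\sum Z(a,b)\,\mathrm{dist}(a,b)\le7\Lambda\ell(J)$.

For $w\ne a_1$, let $w'$ be its parent in $T$, let $\ell_w=\ell(ww')$, and let $T_w$ be the set of descendants of $w$, including $w$. This set is an interval. Put
$$g_w(v)=\mathrm{dist}(v,w)-\mathrm{dist}(v,w')\in[-\ell_w,\ell_w].$$
Telescoping along $T$ gives
$$\mathrm{dist}(a,b)=\mathrm{dist}(a,a_1)+\sum_{w\ne a_1:\ b\in T_w}g_w(a).\tag{3}$$

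By summation by parts, the first term of (3) contributes at most $\Lambda\sum_i\mathrm{dist}(a_{i-1},a_i)$. This is at most $2\Lambda\ell(J)$, since the boundary walk uses each edge at most twice.

Now fix $w$ and let $X_t=\{v:g_w(v)>t\}$. The function $g_w$ does not decrease along a shortest path towards $w'$, and does not increase along a shortest path towards $w$. Hence $X_t$ and its complement are each connected or empty. Two disjoint connected sets cannot alternate at four nodes of a face. So $X_t\cap B$ is a union of at most two intervals. (This is the noncrossing property behind multiple-source shortest paths [13].) The contribution of $w$ is therefore
$$-\ell_wZ(B\times T_w)+\int_{-\ell_w}^{\ell_w}Z\big((X_t\cap B)\times T_w\big)\,dt\le5\Lambda\ell_w .$$
Summing over $w$ completes the proof. □

### 3.2 Choosing the pins

An *unfolding* of a graph $H$ is a disjoint union $\tilde H$ of rooted graphs, together with an incidence-preserving map of its nodes and edges to those of $H$. The edges mapped to $e$ are the *copies* of $e$.

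An *itinerary* from $o$ to $d$ is a list of at most 25 paths of $\tilde H$ whose images, put end to end, form an $o$–$d$ walk. It is *grounded* if all its paths are grounded.

A *lifting* of a family $\mathcal P$ of paths of $H$ assigns to each member an itinerary between its ends. We require that the copies of each edge $e$ be used, in total, no more often than $\mathcal P$ uses $e$. A lifting is *grounded* if all its itineraries are grounded.

Consider a fractional routing with loads $u$ that uses $\mu$ pairs $(k,P)$. Its *path family* contains, for each such pair, $\lceil\mu D^k\lambda_k(P)\rceil$ repetitions of $P$, labelled $k$. At most $\mu(u(e)+1)$ members use $e$, and the number $n_k$ of members labelled $k$ is at least $\mu D^k$.

Given an integer $N$, put $h=1+\lceil\log_2N\rceil$ and $\gamma=1400h^4$.

**Proposition 3.2** *Suppose that the path family of a fractional routing with loads $u$ has a grounded lifting to an unfolding $\tilde H$ whose components have at most $N$ nodes. One can compute in polynomial time at most $25|K|$ grounded commodities in $\tilde H$, with demands at most 1, such that:*

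*(i) they have a fractional routing whose total load on the copies of $e$ is at most $u(e)+1+\gamma m_e$, where $m_e$ is the number of copies;*

*(ii) any unsplittable routing of them yields an unsplittable routing of $K$ whose load on $e$ is at most the total load on the copies of $e$.*

**Proof.** Give each member $P$ labelled $k$ a variable $z_P$, initially $1/n_k$, and send $D^kz_P$ units along every path of its itinerary. Since $D^k/n_k\le1/\mu$, the copies of $e$ receive a total load of at most $u(e)+1$. Orient every path of every itinerary away from an outer end. In each component we then have a demand matrix that depends linearly on $z$.

We round $z$ by the method of Beck and Fiala [5]. Call a box *dyadic* if both its intervals are dyadic intervals of positions. A matrix entry lies in at most $h^2$ dyadic boxes. So the coefficients of one variable, over the sums on all dyadic boxes of all components, add up to at most $t=25h^2$.

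Suppose that $p>0$ variables are fractional, and freeze the others. We maintain two kinds of equations:

- The variables of each commodity sum to 1. At most $p/2$ of these equations involve fractional variables.
- The sum on a dyadic box is kept fixed if its coefficients on the fractional variables add up to more than $2t$. There are fewer than $p/2$ such boxes.

There are fewer than $p$ equations, so we can move $z$ until one more variable reaches 0 or 1. Repeating this makes $z$ integral. Once a box is released, its sum changes by at most $2t$. Every box is a disjoint union of at most $4h^2$ dyadic boxes, so its sum changes by at most $\Lambda=200h^4$.

The final $z$ selects one itinerary for each $k$. Replace every path of this itinerary by a commodity of demand $D^k$ between its ends. Proposition 3.1 gives (i), and the routing is found by linear programming. For (ii), map the paths to $H$, concatenate them and remove cycles. □

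## 4 Cutting a planar graph along paths

For an edge $e$ of a rooted graph, let $\iota(e)\in\{0,1,2\}$ be the number of its sides that lie on inner faces.

The next construction is modelled on separators made of a few root paths [14,20]. Here the root paths follow the given family, and the cut may split an edge lengthwise.

**Proposition 4.1** *Let $H$ be a rooted graph with $\varphi\ge1$ inner faces and let $\mathcal P$ be a family of paths. One can compute in polynomial time an unfolding and a lifting of $\mathcal P$ such that:*

*(i) every component has at most $\varphi/2$ inner faces;*

*(ii) every edge $e$ has at most 7 copies, and their values of $\iota$ add up to at most $\iota(e)$;*

*(iii) the itinerary of $P\in\mathcal P$ is grounded if it has more than one path or if $P$ is grounded.*

**Proof.** Thicken the drawing of $H$. The sphere is then divided into closed discs: a *hole* for each face and a *cell* for each node. The cells of the two ends of an edge $e$ share an arc, the *gate* of $e$, whose ends lie on the holes on either side of $e$.

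Identify every cell with a round disc. A *curve* is a sequence of straight chords of cells that starts and ends on holes and passes from cell to cell through gates. It projects to a walk of $H$. All curves are taken in general position.

*Step 1: uncrossing.* Draw each member of $\mathcal P$ as a curve, called a *strand*. An end at an outer node is placed on the outer hole. Apply the following operations as long as possible, giving priority to the first.

(a) If a strand visits a cell twice, replace the part between its first entry and its last exit by one chord.

(b) If two strands cross in two cells, exchange their parts between these cells. Since $H$ is undirected, the order in which they visit the cells does not matter.

Both operations keep the ends of every strand, and neither increases the number of passages through a gate. Operation (a) lowers the number of chords, and (b) preserves it. In each of its two cells, (b) replaces the diagonals of a convex quadrilateral by two opposite sides. No other chord crosses these sides more often than it crossed the diagonals, so (b) lowers the number of crossings.

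After polynomially many operations, every strand projects to a path and any two strands cross at most once.

*Step 2: curves to the holes.* We claim that, for each inner hole $f$, there is a curve $R_f$ from the outer hole to $f$ that crosses every strand at most 7 times, crosses every gate at most twice, and has no chord with both ends on one gate.

For each edge, draw a short curve around one end of its gate, crossing no strand. These curves and the strands are called *guides*. Fix a cell $v_0$ on the outer hole and a cell $v_f$ on $f$. Take a shortest sequence of guides $P_1,\dots,P_j$ such that $P_1$ visits $v_0$, $P_j$ visits $v_f$, and consecutive guides share a cell. Such a sequence exists because $H$ is connected. By minimality, a cell is visited by at most two of the $P_i$, and a strand shares a cell with at most three of them.

For $0<i<j$, let $v_i$ be a cell of $P_{i+1}$ that is nearest to $v_{i-1}$ along $P_i$, and put $v_j=v_f$. Minimality gives $v_{i-1}\ne v_i$, except when $j=1$ and $v_0=v_f$, in which case a single chord suffices.

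The curve $R_f$ runs immediately to the left of $P_i$ from $v_{i-1}$ to $v_i$, for $i=1,\dots,j$. It uses one connecting chord in each of $v_0,\dots,v_j$. By Step 1, a strand crosses the parallel parts at most three times in all. It also crosses at most four connecting chords. Each gate is crossed at most twice, since it belongs to at most two of the $P_i$. Finally, for $0<i<j$, the curve enters $v_i$ from a cell outside $P_{i+1}$ and leaves towards a cell of $P_{i+1}$, so it uses two different gates. This proves the claim.

*Step 3: a balanced cut.* For each edge $e$, choose a chord $e^*$ in one of its two cells, with ends on the holes just beyond the two ends of the gate. Every strand crosses $e^*$ at most once. Extend the curves $R_f$ and $e^*$ inside the holes to a fixed point of each hole, and let $R_f$ be trivial for the outer hole. The curves $e^*$ now draw the dual graph, which has a face $F_v$ for each node $v$. Mark one point in each inner hole, off all these curves.

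Let $e$ lie between the holes $f$ and $f'$. The closed curve $R_f+e^*+R_{f'}$, taken modulo 2, is the boundary of two complementary regions, which need not be connected. Let $A_e$ be one of them that contains at most $\varphi/2$ marks.

For a node $v$, consider the symmetric difference
$$F_v\oplus\bigoplus_{e\ni v}A_e .$$
Its boundary is empty, since every $e^*$ and every $R_f$ occurs an even number of times. So, up to points on the curves, it is either empty or the whole sphere. The symmetric difference of these sets over all $v$ is the whole sphere, because each $A_e$ occurs twice. Hence there is a node $v$ for which $F_v$ and the sets $A_e$, $e\ni v$, cover the sphere.

Let $\Sigma$ be the union of the at most three chords $e^*$ with $e\ni v$ and the at most three curves $R_f$ with $f$ incident to $v$. Let $\hat\Sigma$ be the union of $\Sigma$, the outer hole and the holes incident to $v$. This set is connected and meets no other hole. It contains the boundaries of $F_v$ and of the sets $A_e$, $e\ni v$. Every component of its complement therefore lies in $F_v$ or in one of these sets $A_e$. In the first case it contains no hole, and in the second at most $\varphi/2$ holes.

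*Step 4: the unfolding.* The chords of $\Sigma$ divide the cells into convex subcells and the gates into subgates. Let $\tilde H$ have the subcells as nodes and the subgates as edges, with the natural map to $H$. No chord has both ends on one gate, so a subcell has at most one subgate from each gate. Thus all degrees are at most 3.

A component $J$ of $\tilde H$, once thickened, is a component of the complement of $\hat\Sigma$ with its holes removed. So $J$ has one face for each of these holes, and one further face containing $\hat\Sigma$, which we declare outer. This proves (i).

The set $\Sigma$ crosses a gate at most 6 times, so an edge has at most 7 copies. A side of a copy lies on an inner face only if the corresponding end of the subgate lies on a hole outside $\hat\Sigma$. That end is then an end of the original gate on an inner hole. This proves (ii).

A strand crosses $\Sigma$ at most $3\cdot7+3=24$ times. Cutting it at these crossings gives its itinerary. A subcell that touches $\Sigma$ or the outer hole is an outer node, which proves (iii).

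All steps can be carried out on the orders of the chord ends around the cells, and a suitable $v$ can be found by trying every node. □

Let $\tau(\varphi)=\lceil\log_2(\varphi+1)\rceil$. For $\varphi\ge1$ and $\varphi'\le\varphi/2$, we have $\tau(\varphi')\le\tau(\varphi)-1$.

**Proposition 4.2** *Let $H$ be a rooted graph with $\varphi$ inner faces. For every family of paths, one can compute in polynomial time a grounded lifting to an unfolding in which every component has at most $\varphi$ inner faces and every edge has at most $7\tau(\varphi)+1$ copies.*

**Proof.** If $\varphi=0$, all nodes are outer and $H$ itself will do. Otherwise apply Proposition 4.1 to obtain $\tilde H$. An itinerary that is not grounded consists of a single path. If this path contains an outer node, split it there into two grounded paths.

The remaining paths lie in the components $H'$ of the graph obtained from $\tilde H$ by deleting its outer nodes. Each $H'$, with any choice of outer face, has at most $\varphi/2$ inner faces. Every edge of an $H'$ has $\iota=2$ in $\tilde H$. By Proposition 4.1(ii), an edge of $H$ therefore has at most one copy in all the graphs $H'$ together.

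Apply induction to each $H'$ and its paths, and add the resulting unfoldings to $\tilde H$. An edge of $H$ gets at most $7+7(\tau(\varphi)-1)+1$ copies. □

## 5 Rounding and Bin-Packing

We first round grounded traffic. Put $\beta=1+7\gamma$.

**Proposition 5.1** *Let $H$ be a rooted graph with $\varphi$ inner faces and $7^{\tau(\varphi)}|E(H)|<N$. If a set of grounded commodities has a fractional routing with loads $u$, then it has an unsplittable routing with loads at most $u(e)+\iota(e)\beta\tau(\varphi)$.*

**Proof.** An edge with $\iota(e)=0$ is a bridge, so it has the same load in every routing. This settles such edges, and also the case $\varphi=0$.

Let $\varphi\ge1$. Apply Proposition 4.1 to the path family. The lifting is grounded, and every component of the unfolding satisfies the size hypothesis. Apply Proposition 3.2, round the new commodities in each component by induction, and map the result back to $H$. By Proposition 4.1(ii), the load on $e$ is at most
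$$u(e)+1+7\gamma+\iota(e)\beta(\tau(\varphi)-1).$$
When $\iota(e)\ge1$, this is at most $u(e)+\iota(e)\beta\tau(\varphi)$. □

**Proof of Theorem 2.1.** We may assume that the graph is connected. Replace each node of degree greater than 3 by a path, attaching the incident edges in their planar order. The routing extends to the resulting rooted graph $H$, which has $O(n)$ edges. Any routing in $H$ contracts back to the original graph without increasing loads.

Let $\tau=\tau(\varphi)=O(\log n)$ and $N=1+(7\tau+1)7^\tau|E(H)|$. Then $N=n^{O(1)}$, so $\gamma$ and $\beta$ are $O(\log^4n)$. Apply Proposition 4.2 to the path family, then Proposition 3.2, and then Proposition 5.1 in each component. The load on $e$ is at most
$$u(e)+1+(7\tau+1)(\gamma+2\beta\tau)=u(e)+O(\log^6n).$$

The recursion in Proposition 5.1 has depth at most $\tau$. Each level multiplies the number of edges by at most 7 and the number of commodities by at most 25. Each fractional routing is computed afresh by linear programming and has polynomially many paths. The running time is therefore polynomial. □

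**Proof of Theorem 2.2.** Let $\rho=O(\log^6n)$ be the factor in Theorem 2.1. Decompose the flows $x^k$ into paths and discard the cycles. Given disjoint classes $K_1,\dots,K_\sigma$ of commodities, apply Theorem 2.1 to each class with unit demands. Then
$$|S_e\cap K_s|\le\sum_{k\in K_s}x^k_e+\rho\qquad\text{for all }e\text{ and }s.$$

As in [10], the *pattern* of a module is the vector that counts its commodities in each class. Write $(x_e,y_e)$ as a convex combination of the points defining $Q$, and average their optimal packings. This expresses the vector $(\sum_{k\in K_s}x_e^k)_s$ as a nonnegative combination of patterns of total weight at most $y_e$. A basic combination of minimum weight uses at most $\sigma$ patterns. Rounding its weights up gives at most $y_e+\sigma$ modules, with places for all but at most $\rho$ commodities of each $S_e\cap K_s$.

For (i), take one class per demand value and give each remaining commodity its own module.

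For (ii), let $\theta=\varepsilon/2$. Group the demands above $\theta C$ into $\sigma=O(\theta^{-1}\log\theta^{-1})$ geometric classes of ratio $1+\theta$. Route the other, *small*, commodities by Theorem 2.1 with their true demands.

A pattern refilled from the same classes has size at most $(1+\theta)C$. The commodities of these classes left without a place have total size $O(\rho C/\theta)$, so they fit in $O(\rho/\theta)$ further modules. Add the small commodities by First Fit, with capacity $(1+2\theta)C$. If this opens no module, we are done. Otherwise all modules but one hold more than $(1+\theta)C$. Since $\sum_kD^kx_e^k\le Cy_e$ is valid for $Q$, the total size of $S_e$ is at most $(1+\theta)Cy_e+O(\rho C/\theta)$, and the bound follows. □

Theorem 2.2 carries over to symmetric instances of the bidirected model of [6]. Suppose that opposite arcs have equal costs and that the commodities come in opposite pairs of equal demand. Averaging a fractional solution with its reversal makes it symmetric at the same cost. Round one commodity of each pair and send the other along the reversed path. The class totals on each arc are those of the undirected routing, so the proof above applies to the symmetrized solution.

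## 6 Lower bounds

Both constructions use the following statement. It combines the volume argument of [15] with the trace argument of [8].

**Proposition 6.1** *Let $A$ be a 0/1 matrix with an even number $\kappa$ of columns and at most $16\kappa$ rows. Suppose that every row has at most $b$ ones, every column has exactly $L\ge8b$ ones, and two columns have at most one common one. Then there are a set $I$ of columns and a rational $\xi\in[0,1]^I$ such that $\|A_I(z-\xi)\|_1\ge2^{-21}\kappa\sqrt b$ for all $z\in\{0,1\}^I$.*

**Proof.** The matrix $A^TA-L\,\mathrm{Id}$ is a 0/1 matrix with at most $\kappa Lb\le\kappa L^2/8$ ones. This bounds the sum of its squared eigenvalues. So at least $r=\kappa/2$ eigenvalues of $A^TA$ are at least $L/2\ge4b$.

By the Cauchy–Binet formula, the squares of the $r\times r$ minors of $A$ add up to at least $(4b)^r$. There are at most $2^{34r}$ such minors. Hence some $r\times r$ submatrix $A'$, with column set $I$, has $|\det A'|\ge(2^{-16}\sqrt b)^r$.

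Let $\eta=2^{-20}\sqrt b$. For each $z$, the closed set $\{\xi:\|A'(z-\xi)\|_1\le\eta r\}$ has volume
$$\frac{(2\eta r)^r}{r!\,|\det A'|}\le(6/16)^r<2^{-r}.$$
These $2^r$ sets therefore miss a rational point of the unit cube. □

**Proof of Theorem 2.3(i).** We use an alternating product of graphs with unique shortest paths, as in [1,11]. Let $b$ be even, $q=9b$ and $U=(\mathbb Z_{3b^3}^2)^3$. Take layers $0,\dots,q$, each a copy of $U$. A *layer edge* from layer $i-1$ to layer $i$ adds a vector $(t,t^2)$, with $0\le t<b$, to block $i\bmod3$.

A *line* is a path from layer 0 to layer $q$ that uses a single value of $t$ for each block. There are $\kappa=|U|b^3$ lines. The sums involved are smaller than the modulus, so by strict convexity a line is the only path of $q$ edges between its ends.

Replace each node of layers $1,\dots,q-1$ by a complete bipartite graph of *turn edges*, joining the ends of its $b$ incoming edges to those of its $b$ outgoing edges. There are $9\kappa/b$ layer edges and at most $9\kappa$ turn edges. A turn edge determines a position and two of the three values of $t$, so it lies on $b$ lines. Two turn edges of a line determine the third value as well. Proposition 6.1 thus applies to the incidence matrix $A$ of turn edges and lines, and gives $I$ and $\xi$.

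Glue two copies of this graph along layers 0 and $q$. Then $n=O(b^{20})$. Each line $k\in I$ becomes a commodity of demand $C$, split between its two copies in proportions $\xi_k$ and $1-\xi_k$. Put $y_e=\sum_kx^k_e$. Since $BP(S)=|S|$, constraint (2) holds.

Suppose that a routing has $|S_e|\le y_e+\Delta$ for all $e$. Every path uses at least $q$ layer edges and $q-1$ turn edges, and the fractional paths use exactly these numbers. So at most $18\kappa\Delta/b$ paths use more than $q$ layer edges, and there are at most $18\kappa\Delta$ surplus uses of turn edges. A path with $q$ layer edges follows its line in one copy, except inside the bipartite graphs. Wherever it avoids the turn edge of its line, it makes a surplus use.

Let $z$ record the copy used by each such path, and choose $z$ arbitrarily for the other paths. Moving every commodity onto the line selected by $z$ creates at most $q\cdot18\kappa\Delta/b+18\kappa\Delta=O(\kappa\Delta)$ new uses of turn edges. The total excess over $y$ on the turn edges is then $O(\kappa\Delta)$. This excess equals $\|A_I(z-\xi)\|_1$, so $\Delta=\Omega(\sqrt b)=\Omega(n^{1/40})$. □

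**Proof of Theorem 2.3(ii).** Let $L=8b$. Draw the $\kappa=Lb^2$ segments from $(0,p)$ to $(L+1,\,p+(L+1)t)$, for integers $1\le p\le Lb$ and $0\le t<b$. Their intersections and their points with integer abscissa are the nodes of a plane graph. Split each node with abscissa in $\{1,\dots,L\}$ into a left and a right half, joined by a *heavy edge*. There are at most $2L^2b=16\kappa$ heavy edges, and Proposition 6.1 gives $I$ and $\xi$ for their incidence matrix $A$ with the segments.

Glue two copies of the graph along the abscissae 0 and $L+1$. The result is planar, with $n=O(b^6)$. Let $v_e$ be the load on $e$ when each segment $k\in I$ carries one unit, split in proportions $\xi_k$ and $1-\xi_k$.

Take a large integer $m$ and $0<\delta<C/(6m)$. For each *index* $j=1,\dots,m$, create:

- for each segment of $I$, a *small* commodity of demand $C/2-j\delta$, split as above;
- for each edge $e$, $\lfloor jv_e\rfloor-\lfloor(j-1)v_e\rfloor$ *large* commodities of demand $C/2+j\delta$ between the ends of $e$, routed on $e$.

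Put $y_e=mv_e+3$. To check (2), lay out intervals of lengths $x_e^k$ for the small commodities, in order of index. Select those that meet a uniformly random translate of $\mathbb Z$. This selection has the right marginals. Among the indices at least $j$, the number of selected small commodities and the number of large ones on $e$ are both within 1 of $(m-j+1)v_e$. So all but at most two large commodities can be paired with small ones of at least the same index, and $y_e$ modules suffice.

Suppose that a routing has $BP(S_e)\le y_e+\Delta$ for all $e$. We may assume $1\le\Delta\le b$. Give heavy edges length 1 and the other edges their Euclidean length. The shortest paths of a small commodity are the two copies of its segment, and the only shortest path of a large one is its edge.

A module holds at most two commodities, so $|S_e|\le\sum_kx_e^k+2\Delta+7$. Hence the total excess length is bounded independently of $m$, and so is the number of commodities not on shortest paths. For $m$ large enough, all commodities of some index $j$ use shortest paths. Let $z$ record the copies used by the small ones.

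For $0\le i\le m$, define weights $w_i$ as follows. A commodity of index at most $i$ has weight $1/2$. Any other commodity has weight 1 if it is large and 0 if it is small. A module has weight at most 1, so
$$g_i(e):=w_i(S_e)-mv_e\le\Delta+3 .$$
The fractional weight on $e$ is at least $mv_e-1$. Every commodity uses at least as many heavy edges as it does fractionally, since the heavy edges at one abscissa form a cut. So the average of $g_i$ over the heavy edges is at least $-1$, and $\sum|g_i(e)|=O(\kappa\Delta)$ over these edges.

Finally, $2(g_j(e)-g_{j-1}(e))$ is the number of small commodities of index $j$ on $e$, minus the number of large ones. The latter number is within 1 of $v_e$. It follows that $\|A_I(z-\xi)\|_1=O(\kappa\Delta)$, so $\Delta=\Omega(\sqrt b)=\Omega(n^{1/12})$. □

We have not tried to optimize the exponent 6, and we do not know whether the error in Theorem 2.1 can be made $O(D_{\max})$. Our proof does not cover bidirected planar networks with asymmetric traffic, because the exchange in Step 1 of Proposition 4.1 may reverse part of a path.
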